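# On the rate of convergence of quantile closures for chance constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Quantile cuts are valid inequalities for a chance constrained problem with $N$ scenarios. For mixed integer convex constraints over a compact set, Xie and Ahmed proved that successive quantile closures converge to the convex hull of the feasible region, without giving a rate. Under the same assumptions we show that the Hausdorff error after $r$ rounds is $O(\omega(\min\{(k+1)/r,\,1/\sqrt r\}))$. Here $k$ is the largest number of scenarios that may be violated, and $\omega$ is an error bound modulus, which always exists and can be taken linear for linear constraints. The implied constant depends only on a diameter and a Lipschitz constant. For $2\le k\le N-2$ and every normalized $\omega$, planar instances match this bound up to an absolute factor. Thus linear problems can converge as slowly as $1/r$. We prove that this is exceptional: a mixed integer linear problem converges geometrically for almost every right-hand side. We also bound the quantile rank of pure integer problems explicitly.

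## 1 Introduction

A chance constrained problem (CCP) asks for a cheapest decision that violates a random constraint system with probability at most $\epsilon\in(0,1)$:
$$\min_x\left\{c^\top x:\ x\in S,\ \mathbb P[x\in\mathcal X(\boldsymbol\xi)]\ge 1-\epsilon\right\}.\tag{1}$$
We work in the setting of Xie and Ahmed [16]:

- $S=\{x\in\mathbb R^{n-\tau}\times\mathbb Z^\tau:G_0(x)\le0\}$ is compact;
- there are $N$ scenarios, and scenario $i\in[N]$ has probability $p_i$ and constraint set $\mathcal X^i=\{x\in\mathbb R^{n-\tau}\times\mathbb Z^\tau:G_i(x)\le0\}$; and
- each mapping $G_i:\mathbb R^n\to\mathbb R^{m_i}$, $0\le i\le N$, has convex components.

We call the CCP *linear* if all $G_i$ are affine. Integer variables are allowed in a linear CCP. With $\mathcal Z=\{\mathcal C\subseteq[N]:\sum_{i\in\mathcal C}p_i\ge1-\epsilon\}$, the feasible region is
$$X=\bigcup_{\mathcal C\in\mathcal Z}\Big[S\cap\bigcap_{i\in\mathcal C}\mathcal X^i\Big].$$
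We assume $X\neq\emptyset$ and write $P=\operatorname{conv}(X)$. The largest number of scenarios that may be violated is $k=N-\min_{\mathcal C\in\mathcal Z}|\mathcal C|$. For equal probabilities, $k=\lfloor\epsilon N\rfloor$.

A quantile cut is obtained by minimizing a linear function over each scenario and taking a quantile of the optimal values. These cuts are projections of mixing relaxations [11, 15], and they continue to be used and studied [10, 13, 14]. Adding all of them, and repeating, gives the quantile closures $S^1\supseteq S^2\supseteq\cdots$. Xie and Ahmed [16, Theorems 2 and 3] proved that $S^r\to P$ in the Hausdorff distance $d_H$, and that convergence is finite when $\tau=n$. Their proofs give no estimate of the number of rounds, and they list the strength of the closure and the quantile rank as open directions. Analogous limit theorems for split and more general closures are due to Owen and Mehrotra [12], Del Pia and Weismantel [5] and Averkov [2]. We know of no earlier general rate for quantile closures.

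Let $D$ be the diameter of $S$ and $L$ a Lipschitz constant of the scenario violations on $S$. We prove the following.

1. Every CCP as above has an error modulus $\omega$ (Definition 2), and
$$d_H(S^r,P)\le\omega\left(LD\min\left\{\frac{24(k+1)}{r},\frac1{\sqrt r}\right\}\right).$$
In particular, every linear CCP converges at rate $O(1/r)$.
2. For normalized data and $2\le k\le N-2$, this bound is optimal up to an absolute factor, simultaneously in $r$, $k$ and $\omega$.
3. If $\tau=n$, then $O(1+nD^2\log(D+1))$ rounds give $P$, whatever the number of scenarios. The rank can be exponential in the input size with two variables and four scenarios.
4. For any fixed constraint matrices and almost every right-hand side, a linear CCP converges geometrically, with a ratio depending on the instance. If $\tau=0$, only the scenario right-hand sides need to be generic.

Our proofs represent points of $S^r$ as starting points of martingales. Such descriptions of generalized convex hulls appear in Aumann and Hart [1], and a related game describes convex hull peeling [3]. One of our potentials is the squared norm, which Dillon and Varadarajan [6] used to count the convex layers of a grid. Another adapts the proof of Doob's upcrossing inequality.

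Section 2 sets up the martingales. Section 3 proves the rate and its optimality. Sections 4 and 5 treat pure integer and linear problems, and Section 6 lists what remains open.

## 2 Quantile closures and martingales

For $\alpha\in\mathbb R^n$ and a compact set $K$, let $\beta_i^\alpha(K)=\min\{\alpha^\top x:x\in K\cap\mathcal X^i\}$, with $\min\emptyset=+\infty$. The quantile closures are $S^0=S$ and
$$S^{r+1}=\bigcap_{\alpha\in\mathbb R^n}\Big\{x\in\mathbb R^n:\alpha^\top x\ge\min_{\mathcal C\in\mathcal Z}\max_{i\in\mathcal C}\beta_i^\alpha(S^r)\Big\}.$$
A set $\mathbf g\subseteq[N]$ is a *partial covering subset* if it meets every $\mathcal C\in\mathcal Z$. Equivalently, its probability exceeds $\epsilon$. Every set of $k+1$ scenarios has this property.

**Proposition 1** (Theorem 1, [16]) *For $r\ge0$, with $\mathbf g$ ranging over the partial covering subsets,*
$$S^{r+1}=\bigcap_{\mathbf g}\operatorname{conv}\Big[\bigcup_{i\in\mathbf g}(S^r\cap\mathcal X^i)\Big].\tag{2}$$

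Put $K_r=S\cap S^r$, a compact set. Every mixed integer point of $\operatorname{conv}(S)$ lies in $S$. Hence induction in (2) gives
$$S^r\cap\mathcal X^i\subseteq K_r,\qquad X\subseteq K_{r+1}\subseteq K_r,\qquad P\subseteq S^{r+1}\subseteq\operatorname{conv}(K_r).\tag{3}$$
In particular, the closures depend on $\mathcal X^i$ only through $S\cap\mathcal X^i$. The assumption in [16] that each $\mathcal X^i$ is nonempty and compact is therefore immaterial, and we omit it.

**Definition 1** A *rule* consists of a set $U\subseteq S$ and a partial covering subset $\mathbf g(x)$ for each $x\in U$.

**Lemma 1** *Fix a rule, integers $r,R\ge0$ and $x_0\in K_{r+R}$. There is a martingale $x_0,\dots,x_R$, taking finitely many values, such that $x_t\in K_{r+R-t}$ and*
$$x_{t+1}=x_t\ \text{ if }x_t\notin U,\qquad x_{t+1}\in\bigcup_{i\in\mathbf g(x_t)}\mathcal X^i\ \text{ if }x_t\in U.$$
*It satisfies*
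$$\sum_{t<R}\mathbb E\|x_{t+1}-x_t\|^2\le D^2/2.\tag{4}$$

*Proof* If $x_t\in U$, then by (2) and (3), $x_t$ is a convex combination of finitely many points of $K_{r+R-t-1}\cap\bigcup_{i\in\mathbf g(x_t)}\mathcal X^i$. Use its coefficients as transition probabilities. Martingale increments are orthogonal, so the sum in (4) equals $\mathbb E\|x_R-x_0\|^2=\frac12\mathbb E\|x_R-x_R'\|^2$, where $x_R'$ is an independent copy of $x_R$. This is at most $D^2/2$. $\square$

We call this martingale a *walk*. A walk stops when it leaves $U$, so the events $\{x_t\in U\}$ decrease with $t$.

We also use two classical facts. Write $s^+=\max\{s,0\}$. Let $Q=\{x\in\Lambda:a_j(x)\le0\ \forall j\}$ be nonempty, where $\Lambda$ is an affine subspace and the $a_j$ are finitely many affine functions.

- *Hoffman's bound* [9]. There is $\sigma>0$ with $\operatorname{dist}(x,Q)\le\sigma\max_j a_j(x)^+$ for all $x\in\Lambda$.
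- *Strict complementarity* [8]. If an affine function $\ell$ has minimum $0$ over $Q$, then $-\ell=\sum_j\lambda_ja_j$ on $\Lambda$ for some $\lambda\ge0$, where $\lambda_j>0$ exactly when $a_j$ vanishes at all minimizers.

## 3 Rate of convergence of quantile closures

### 3.1 The upper bound

Define the violation of scenario $i$ and the quantile of the violations by
$$f_i(x)=\max_{j\in[m_i]}G_{ij}(x)^+,\qquad v(x)=\min_{\mathcal C\in\mathcal Z}\max_{i\in\mathcal C}f_i(x).$$
Then $X=\{x\in S:v(x)=0\}$, and $\{i:f_i(x)\ge\delta\}$ is a partial covering subset whenever $v(x)\ge\delta$. The $f_i$ are finite and convex, so they have a common Lipschitz constant $L>0$ on $S$. Let
$$M=\max_{i\in[N]}\Big(\max_Sf_i-\min_Sf_i\Big)\le LD.$$
Comparing with a point of $X$ shows that $v\le M$ on $S$.

**Definition 2** An *error modulus* of the CCP is an increasing concave bijection $\omega$ of $[0,\infty)$ such that $\operatorname{dist}(x,P)\le\omega(v(x))$ for all $x\in S$.

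**Lemma 2** *Every CCP has an error modulus. A linear CCP has one of the form $\omega(s)=\sigma s$.*

*Proof* The continuous functions $(\operatorname{dist}(\cdot,P)-jv)^+$, $j=0,1,\dots$, decrease pointwise to zero on $S$. By Dini's theorem their maxima $a_j$ tend to zero. Thus $\omega(s)=s+\inf_j(a_j+js)$ is an error modulus.

In the linear case, fix $\mathcal C\in\mathcal Z$ and the integer part of $x$. There are finitely many choices. If the corresponding slice of $S$ meets $\bigcap_{i\in\mathcal C}\mathcal X^i$, Hoffman's bound gives $\operatorname{dist}(x,P)\le\sigma\max_{i\in\mathcal C}f_i(x)$ on the slice. Otherwise this maximum is bounded away from zero on the slice, and the same inequality holds for large $\sigma$. $\square$

The next lemma is the reason that $k$, rather than $N$, governs the rate.

**Lemma 3** *For $\delta>0$ there is a rule with $U=\{x\in S:v(x)\ge\delta\}$ whose walks of length $R\ge1$ satisfy*
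$$\mathbb P[x_R\in U]\le\frac{(k+1)M}{\delta R}.$$

*Proof* Let
$$\Phi(x)=\max_{J\subseteq[N],\,|J|\le k+1}\ \sum_{i\in J}(f_i(x)-\delta)^+.$$
Any two values of $\Phi$ on $S$ differ by at most $(k+1)M$. For $x\in U$, let $\mathbf g(x)=\{i:f_i(x)\ge\delta\}$ if this set has at most $k+1$ elements. Otherwise let $\mathbf g(x)$ consist of $k+1$ indices with the largest values $f_i(x)$. In both cases $\mathbf g(x)$ is a partial covering subset, and $\Phi(x)=\sum_{i\in\mathbf g(x)}(f_i(x)-\delta)$.

If $y\in\mathcal X^j$ with $j\in\mathbf g(x)$, then $f_j(y)=0$, and so
$$\Phi(y)\ge\sum_{i\in\mathbf g(x)\setminus\{j\}}(f_i(y)-\delta)=\delta+\sum_{i\in\mathbf g(x)}(f_i(y)-\delta).$$
The last expression is convex in $y$ and does not depend on $j$. Jensen's inequality therefore gives
$$\mathbb E\Phi(x_{t+1})\ge\mathbb E\Phi(x_t)+\delta\,\mathbb P[x_t\in U].$$
Summing over $t<R$ yields $(k+1)M\ge\delta R\,\mathbb P[x_R\in U]$. $\square$

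**Theorem 1** *For every CCP as in Section 1, every error modulus $\omega$ and every $r\ge1$,*
$$d_H(S^r,P)\le\omega\left(\min\left\{\frac{24(k+1)M}{r},\ \frac{LD}{\sqrt r}\right\}\right).$$

*Proof* Since $\omega^{-1}$ is convex and increasing, $\varphi=\omega^{-1}(\operatorname{dist}(\cdot,P))$ is convex. Moreover $\varphi\le v$ on $S$. Let $e_r=\max_{K_r}\varphi$. This sequence is nonincreasing and $e_0\le M\le LD$. By (3), $d_H(S^{r+1},P)\le\omega(e_r)$. So it suffices to prove the following two bounds for $r\ge0$.

(i) $e_r\le LD/\sqrt{r+1}$. We may assume $r\ge1$. Use the rule $U=S\setminus X$, $\mathbf g(x)=\{i:f_i(x)\ge v(x)\}$, and a walk of length $r$ from $x_0\in K_r$. Every step satisfies $L\|x_{t+1}-x_t\|\ge v(x_t)$. By (4), some $t<r$ has $\mathbb E[v(x_t)^2]\le L^2D^2/(2r)$. Hence
$$\varphi(x_0)\le\mathbb E\varphi(x_t)\le\mathbb Ev(x_t)\le\frac{LD}{\sqrt{2r}}\le\frac{LD}{\sqrt{r+1}}.$$

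(ii) $e_r\le24\Gamma/(r+1)$, where $\Gamma=(k+1)M$. We may assume $\Gamma>0$. Suppose that $e_r\le\bar e:=2^{-j}\Gamma$ for some integer $j\ge0$. Apply Lemma 3 with $\delta=\bar e/4$ and $R=12\cdot2^j$ to a walk from $x_0\in K_{r+R}$. It gives $\mathbb P[x_R\in U]\le1/3$. Since $\varphi<\delta$ on $S\setminus U$,
$$\varphi(x_0)\le\mathbb E\varphi(x_R)\le\frac{\bar e}4+\frac13\cdot\frac{3\bar e}4=\frac{\bar e}2.$$
By induction, $e_{12(2^j-1)}\le2^{-j}\Gamma$ for all $j\ge0$. Given $r$, take the largest $j$ with $12(2^j-1)\le r$. Then $r+1\le24\cdot2^j$, and (ii) follows. $\square$

### 3.2 A matching lower bound

We bound the height of the closures from below by induction, as in the example of Cook, Kannan and Schrijver [4] for split cuts.

**Theorem 2** *Let $2\le m\le k\le N-2$ be integers, and let $\omega$ be an increasing concave bijection of $[0,\infty)$ with $\omega(2)\ge2$. There is a CCP with $S=[0,1]^2$, $p_i=1/N$, $\epsilon=k/N$, $L=\sqrt5$ and error modulus $\omega$ such that*
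$$d_H(S^r,P)\ge\frac12\min\Big\{1,\ \omega\Big(\frac m{32r}\Big)\Big\}\qquad\text{for all }r\ge m^2/16.$$
*Only its right-hand sides are random, and it is linear if $\omega$ is linear.*

*Proof* Let $\gamma=\omega^{-1}$, extended linearly to negative arguments with slope $\gamma'(0+)$. It is convex, $\gamma(1)\le1$, and its slope on $[0,1]$ is at most $\gamma(2)-\gamma(1)\le2$. Write $x=(u,h)$. There are $k+2$ scenarios
$$\mathcal X^j=\Big\{(u,h):\ \frac{j-1}m+\gamma(h)\le u\le\frac jm-\gamma(h)\Big\},\qquad j=0,\dots,k+1.$$
The other $N-k-2$ scenarios are *slack*: their constraints are $\gamma(h)\pm u\le2$, which hold on $S$. We can take $L=\sqrt5$.

Each $\mathcal C\in\mathcal Z$ contains two of the scenarios $0,\dots,k+1$, while $u$ lies in at most one open interval $(\frac{j-1}m,\frac jm)$. Thus $v(u,h)\ge\gamma(h)$ on $S$. Since $(0,0)$ and $(1,0)$ are feasible, $P=[0,1]\times\{0\}$ and $\omega$ is an error modulus.

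Fix $r\ge m^2/16$ and put
$$\delta=\frac m{32r}\le\frac1{2m},\qquad H=\min\{1,\omega(\delta)\},\qquad T=\{0,1\}\cup\Big\{\frac jm\pm\delta:1\le j<m\Big\}.$$
For $u\in T$ and integers $s\ge0$ define
$$\eta_s(u)=4H\Big(u(1-u)-\frac{2s\delta}m\Big)^+\le H,\qquad I_s(u)=\{u\}\times[0,\eta_s(u)].$$

*Claim:* $I_s(u)\subseteq S^s$ for all $u\in T$.

*Proof* This is clear for $s=0$ and for $u\in\{0,1\}$. Assume it for $s$, and let $u\in T\setminus\{0,1\}$. Then $u$ is an endpoint of $[\frac{j-1}m+\delta,\frac jm-\delta]$ for some $j\in[m]$. The points
$$u_-=\max\Big\{0,\frac{j-1}m-\delta\Big\},\qquad u_+=\min\Big\{1,\frac jm+\delta\Big\}$$
belong to $T$, and $(u-u_-)(u_+-u)\le2\delta/m$. Because $\gamma(H)\le\delta$ and $\eta_s(0)=\eta_s(1)=0$, we have $I_s(u)\subseteq\mathcal X^j$ and $I_s(u_\pm)\subseteq\mathcal X^{j\pm1}$.

A partial covering subset has at least $k+1$ elements. It therefore contains a slack scenario, or $j$, or both $j-1$ and $j+1$. In the first two cases its hull in (2) contains $I_s(u)\supseteq I_{s+1}(u)$. In the last case the hull contains $I_s(u_-)$ and $I_s(u_+)$. The chord of the parabola between $u_-$ and $u_+$ has value $u(1-u)-(u-u_-)(u_+-u)$ at $u$. So this hull also contains $I_{s+1}(u)$. $\diamond$

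Consecutive points of $T$ are at most $1/2$ apart, so some $u\in T$ lies in $[1/4,3/4]$. For this point, $\eta_r(u)\ge4H(\frac3{16}-\frac1{16})=H/2$. $\square$

With $m=k$ and $\omega(s)=s$, we obtain a single linear CCP whose error is $\Theta(k/r)$ for all $r\ge k^2$. Letting $m$ depend on $r$ determines the worst case for all $r$.

**Corollary 1** *Let $2\le k\le N-2$ and $r\ge1$, let $\omega$ be as in Theorem 2, and put*
$$\Delta=\min\big\{1,\ \omega(\min\{k/r,1/\sqrt r\})\big\}.$$
*Over all CCPs with these parameters, $D\le\sqrt2$ and $L\le\sqrt5$, the supremum of $d_H(S^r,P)$ lies between $\Delta/64$ and $114\Delta$.*

*Proof* Concavity gives $\omega(as)\le a\,\omega(s)$ for $a\ge1$. The upper bound follows from Theorem 1, $24(k+1)\sqrt{10}\le114k$ and $d_H(S^r,P)\le D$. For the lower bound, take $m=\min\{k,\lfloor4\sqrt r\rfloor\}$ in Theorem 2. $\square$

## 4 Quantile rank in the pure integer setting

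The *quantile rank* is the least $r\ge1$ with $S^r=P$. It equals one if $X=S$. In the remaining case we combine a halving argument with Hadamard's inequality, as Eisenbrand and Schulz [7] did for the Chvátal rank.

**Theorem 3** *Let $\tau=n$ and $X\ne S$. The quantile rank is at most*
$$1+R\,(1+\lfloor n\log_2D\rfloor),$$
*where $R=D^2$. If $G_1,\dots,G_N$ are integer valued on $S$, the bound also holds with $R=2(k+1)M$.*

*Proof* In both cases $R$ is a positive integer, and there is a rule with $U=S\setminus X$ whose walks satisfy $\mathbb P[x_R\in U]\le1/2$. In the first case take $\mathbf g(x)=\{i:x\notin\mathcal X^i\}$. Every step from $U$ then has length at least one, and (4) applies. In the second case use Lemma 3 with $\delta=1$. Consequently, every affine $\varphi$ with $\varphi\le0$ on $X$ satisfies
$$\max_{K_{r+R}}\varphi^+\le\tfrac12\max_{K_r}\varphi^+.\tag{5}$$

Let $\bar x\in S\setminus P$ and $d=\dim\operatorname{aff}(X\cup\{\bar x\})$. Choose affinely independent $y_0,\dots,y_{d-1}\in X$ as follows. If $\dim P=d$, they span a facet of $P$ whose inequality $\bar x$ violates. Otherwise they span $\operatorname{aff}P$. For a suitable sign and suitable standard unit vectors $u_1,\dots,u_{n-d}$, the function
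$$\varphi(x)=\pm\det(x-y_0,\ y_1-y_0,\dots,y_{d-1}-y_0,\ u_1,\dots,u_{n-d})$$
is nonpositive on $X$ and positive at $\bar x$. Integrality gives $\varphi(\bar x)\ge1$, and Hadamard's inequality gives $\varphi\le D^n$ on $S$. By (5), $\bar x\notin K_{jR}$ for $j=1+\lfloor n\log_2D\rfloor$. Thus $K_{jR}\subseteq P$, and $S^{jR+1}=P$ by (3). $\square$

The linear dependence on $M$ cannot be improved by more than a logarithmic factor.

**Example 1** Let $S=\{(u,h)\in\mathbb Z^2:0\le h\le\min\{u,2m+1-u\}\}$, where $m\ge2$ is an integer. Take $\epsilon=1/2$ and four equally likely scenarios
$$u\le0,\qquad u\le m,\qquad u\ge m+1,\qquad u\ge2m+1.$$
Then $k=2$, $M=D=2m+1$ and $X=\{(0,0),(2m+1,0)\}$. We claim that $(m,h),(m+1,h)\in S^r$ for all integers $0\le h\le m-r$. For the induction step, it suffices by symmetry to consider $(m,h)$ with $h\le m-r-1$. This point satisfies the second scenario. The only partial covering subset omitting that scenario consists of the other three. Its hull in (2) contains $(0,0)$, $(m+1,h+1)$ and $(2m+1,0)$, and hence $(m,h)$. So the rank is at least $m$, while the input size is $O(\log m)$. $\diamond$

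## 5 Geometric convergence in the polyhedral setting

In this section the CCP is linear, with real data. A *row* is a component of some $G_i$, and it is a *scenario row* if $i\ge1$. Rows with different indices are regarded as different.

Let $\Lambda_z=\mathbb R^{n-\tau}\times\{z\}$. For $\mathcal C\in\mathcal Z$ and $z\in\mathbb Z^\tau$ with $S\cap\Lambda_z\neq\emptyset$, define the *piece*
$$Y_{\mathcal C,z}=\Lambda_z\cap S\cap\bigcap_{i\in\mathcal C}\mathcal X^i.$$
Its rows are those of $G_0$ and of $G_i$, $i\in\mathcal C$. The pieces are finitely many polytopes, possibly empty, with union $X$. Hence $P$ is a polytope. Faces are taken to be nonempty, and $P$ is a face of itself. An affine function $\ell$ *exposes* a face $F$ if $\ell\ge0$ on $P$ and $F=P\cap\{\ell=0\}$. We write $\operatorname{ri}F$ for the relative interior and $d_F(x)=\operatorname{dist}(x,\operatorname{aff}F)$.

### 5.1 Nondegenerate problems

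**Definition 3** A linear CCP is *nondegenerate* if the following holds for every face $F$ of $P$ with $X\cap\operatorname{ri}F\ne\emptyset$ and every piece $Y$ meeting $F$: each scenario row of $Y$ that vanishes on $Y\cap F$ vanishes on $F$.

The linear instances of Theorem 2 are degenerate, because the isolated feasible point $(1/m,0)$ lies inside the segment $P$. Such coincidences have measure zero.

**Proposition 2** *Fix the linear parts of all rows, and let $b$ be the vector of right-hand sides of either*

*(i) all rows; or*

*(ii) all scenario rows, where $\tau=0$ and $G_0$ is fixed.*

*For all $b$ outside a Lebesgue null set, the CCP is nondegenerate whenever $S$ is compact and $X\neq\emptyset$.*

*Proof* Call a row *free* if its right-hand side is a component of $b$, so that $a(x)=\nabla a^\top x-b_a$. Call the other rows *fixed*. For a mixed integer point $x$, define its *flat* $\Lambda(x)$. In case (i) it is the set $\Lambda_z$ containing $x$. In case (ii) it is the common zero set of the fixed rows that vanish at $x$. There are countably many flats, and they do not depend on $b$.

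A set $B$ of free rows is *independent* on a flat $\Lambda$, or a *basis* for $\Lambda$, if their linear parts have that property as functionals on the direction space of $\Lambda$. A basis has a unique common zero $y_{\Lambda,B}(b)\in\Lambda$, which is affine in $b$. Outside countably many proper algebraic sets, $b$ has two properties:

(A) The free rows vanishing at any given point of a flat are independent on that flat.

(B) For each finite list of pairs $(\Lambda,B)$ with $B$ a basis for $\Lambda$, the matrix with columns $(1,y_{\Lambda,B}(b))$ has its largest possible rank at $b$.

Indeed, a common zero of dependent rows forces a nontrivial affine equation on $b$, and failure of (B) forces a nonzero polynomial minor to vanish.

Fix such a $b$. Let $\ell$ expose $F$, and let $y^*\in X\cap\operatorname{ri}F$. For each piece $Y\subseteq\Lambda_z$ meeting $F$, strict complementarity gives
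$$-\ell=\sum_a\lambda_a^Y a\quad\text{on }\Lambda_z.\tag{6}$$
Here $\lambda_a^Y>0$ if $a$ is a row of $Y$ vanishing on $Y\cap F$, and $\lambda_a^Y=0$ for all other rows.

*Claim:* For each free row $a$ there is an affine function $\mu_a$ that equals $\lambda_a^Y$ on $Y\cap F$ for every piece $Y$ meeting $F$.

*Proof* List all pairs $(Y_j,y_j)$ in which $y_j$ is a vertex of $Y_j\cap F$, and hence of $Y_j$. By (A), the free rows of $Y_j$ vanishing at $y_j$ form a basis $B_j$ for $\Lambda(y_j)$. Let $y_j(t)$ be the point $y_{\Lambda(y_j),B_j}$ after $b_a$ is increased by $t$. Evaluating the unperturbed identity (6) at this point gives
$$-\ell(y_j(t))=t\lambda_a^{Y_j}.$$
Suppose $\sum_j\theta_j(1,y_j)=0$. By (B), the vectors $(1,y_j(t))$ have constant rank for small $t$. So there are $\theta_j(t)\to\theta_j$, as $t\to0$, with $\sum_j\theta_j(t)(1,y_j(t))=0$. Applying $\ell$, dividing by $t$ and letting $t\to0$ gives $\sum_j\theta_j\lambda_a^{Y_j}=0$. The numbers $\lambda_a^{Y_j}$ thus respect every affine dependence among the $y_j$. They are therefore the values of an affine function at these points. $\diamond$

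The face $F$ is the convex hull of the sets $Y\cap F$, so $\mu_a\ge0$ on $F$. If $\lambda_a^Y>0$ for a free row $a$, then $\mu_a$ is positive on $\operatorname{ri}F$. The multiplier of $a$ in a piece containing $y^*$ is then positive, and so $a(y^*)=0$. In case (ii), evaluating (6) at $y^*$ now shows that the fixed rows with $\lambda_a^Y>0$ also vanish at $y^*$, and hence on $\Lambda(y^*)$. In case (i) there are no fixed rows and all flats are parallel. In both cases,
$$-\nabla\ell=\sum_{a\text{ free},\ a(y^*)=0}\lambda_a^Y\nabla a$$
as functionals on the direction space of $\Lambda(y^*)$. By (A), the multipliers of the free rows do not depend on $Y$.

A scenario row of $Y$ that vanishes on $Y\cap F$ therefore has a positive multiplier in every piece meeting $F$. It vanishes on $X\cap F$, and hence on $F$. $\square$

### 5.2 Convergence of nondegenerate problems

In Lemmas 4–6 the CCP is nondegenerate and $\ell$ exposes a face $F$. Let $\mathcal E=\{F\}$ if $X\cap\operatorname{ri}F\neq\emptyset$. Otherwise let $\mathcal E$ be the set of proper faces of $F$. We first show that near $F$ a walk can be forced either to take a long step or to reach a row that vanishes on a whole face.

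**Lemma 4** *There is $c_0>0$ with the following property. Suppose that $x\in S$ and*
$$\ell(x)<c_0\min\{1,d_E(x)\}\quad\text{for all }E\in\mathcal E.\tag{7}$$
*Then there is a partial covering subset $\mathbf g(x)$ such that each $y\in S\cap\bigcup_{i\in\mathbf g(x)}\mathcal X^i$ satisfies at least one of*

*(a) $\|y-x\|\ge c_0$;*

*(b) $a(x)\ge c_0d_E(x)>0$ and $a(y)\le0$, for some $E\in\mathcal E$ and some row $a$ vanishing on $E$.*

*Proof* It suffices to find a suitable index $i$ in each $\mathcal C\in\mathcal Z$. Let $x\in\Lambda_z$ and $Y=Y_{\mathcal C,z}$. There are finitely many pieces, and decreasing $c_0$ preserves the assertion. So we may let $c_0$ depend on $Y$.

If $Y\cap F=\emptyset$, then $\max\{\ell,\max_{i\in\mathcal C}f_i\}$ has a positive minimum $\mu$ on $S\cap\Lambda_z$. Take $c_0=\min\{\mu,\mu/L\}$. By (7), $f_i(x)\ge\mu$ for some $i\in\mathcal C$, and this index gives (a).

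Otherwise choose $\bar y\in\operatorname{ri}(Y\cap F)$, and let $B$ be the set of rows of $Y$ vanishing on $Y\cap F$. The other rows of $Y$ are negative at $\bar y$. Hence the polyhedron
$$\{x'\in\Lambda_z:\ell(x')\le0,\ a(x')\le0\ \forall a\in B\}$$
agrees with $Y\cap F$ near $\bar y$. It contains $\operatorname{aff}(Y\cap F)$, so by convexity it equals that affine hull.

Let $E=F$ if $X\cap\operatorname{ri}F\ne\emptyset$. Otherwise let $E$ be the face of $P$ with $\bar y\in\operatorname{ri}E$. In both cases $E\in\mathcal E$, $X\cap\operatorname{ri}E\neq\emptyset$ and $Y\cap E=Y\cap F$. By nondegeneracy, the scenario rows in $B$ vanish on $E$. For small $c_0$, Hoffman's bound gives
$$c_0d_E(x)\le c_0\operatorname{dist}(x,\operatorname{aff}(Y\cap F))\le\max\big(\{0,\ell(x)\}\cup\{a(x):a\in B\}\big).$$
Since $\ell$ vanishes on $\operatorname{aff}E$, (7) forces $d_E(x)>0$. It also gives $\ell(x)<c_0d_E(x)$, and the rows of $G_0$ are nonpositive at $x$. The maximum is therefore attained by a scenario row, whose scenario gives (b). $\square$

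Call an affine function $w$ *fast* if there is $\rho\in(0,1)$ such that $w\ge-\rho^r$ on $K_r$ for all large $r$.

**Lemma 5** *If $X\cap\operatorname{ri}F\ne\emptyset$, then $\ell$ is fast.*

*Proof* Put $A=\max\{1,D\}/c_0$, $\varphi=d_F-A\ell$ and $e_r=\max_{K_r}\varphi\ge0$. Since $\ell\ge-e_r/A$ on $K_r$, it suffices to find $R$, independent of $r$, with $e_{r+R}\le\frac34e_r$. We may assume $e_r>0$.

Let $U=\{x\in S:\varphi(x)>e_r/2\}$. As $d_F\le D$ on $S$, each $x\in U$ satisfies (7), so Lemma 4 provides a rule. Also $|\ell|\le\|\nabla\ell\|d_F$, and hence
$$d_F\ge\frac{e_r}{2(1+A\|\nabla\ell\|)}\quad\text{on }U.\tag{8}$$
For $x\notin\operatorname{aff}F$, let $\nu(x)=\nabla d_F(x)$, the unit vector pointing to $x$ from its projection onto $\operatorname{aff}F$. By convexity,
$$\beta(x,y):=d_F(y)-d_F(x)-\nu(x)^\top(y-x)\ge0.$$
If also $y\notin\operatorname{aff}F$, then $\beta(x,y)=\frac12d_F(y)\|\nu(x)-\nu(y)\|^2$.

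Suppose $x,y\in U$ satisfy (b). A row vanishing on $F$ has $a(x)=d_F(x)\nabla a^\top\nu(x)$, so $\nabla a^\top(\nu(x)-\nu(y))\ge c_0$. With (8), this gives $\beta(x,y)\ge c_1e_r$ for a constant $c_1>0$ independent of $r$.

Start a walk of length $R$ at a maximizer $x_0$ of $\varphi$ over $K_{r+R}$. The martingale property gives
$$\mathbb E\sum_{t<R:\ x_t\in U}\beta(x_t,x_{t+1})=\mathbb Ed_F(x_R)-d_F(x_0)=\mathbb E\varphi(x_R)-\varphi(x_0)\le e_r.$$
So the expected number of steps of type (b) with both ends in $U$ is at most $1/c_1$. By (4), the expected number of steps of type (a) is at most $D^2/(2c_0^2)$. If $x_R\in U$, all $R$ steps are of these two kinds. Thus
$$R\,\mathbb P[x_R\in U]\le\frac1{c_1}+\frac{D^2}{2c_0^2}.$$
For a fixed large $R$ the probability is at most $1/2$, and then $e_{r+R}\le\mathbb E\varphi(x_R)\le\frac34e_r$. $\square$

For the other faces we use a concave potential.

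**Lemma 6** *Suppose that $X\cap\operatorname{ri}F=\emptyset$ and that every affine function exposing a proper face of $F$ is fast. Then $\ell$ is fast.*

*Proof* For each $E\in\mathcal E$ choose $\ell_E$ exposing $E$. Scale it up so that $\ell_E+a$ also exposes $E$ for every row $a$ vanishing on $E$. This is possible because $P$ has finitely many vertices. Let $w_1,\dots,w_q$ list all these functions $\ell_E$ and $\ell_E+a$, the constant $1$, and the $n$ coordinate functions shifted to be nonnegative on $S$. All of them are fast.

For any $\rho<1$ close enough to $1$ and all large $r$, we then have, with $\delta=\rho^r$,
$$W_j:=w_j+2\delta\ge\delta\quad\text{on }K_r,\qquad j\in[q].$$
Let $U=\{x\in S:\ell(x)\le-\delta\}$. Its points satisfy (7), so Lemma 4 provides a rule. Consider a step from $x\in U\cap K_r$ to $y\in K_r$, and put $\zeta_j=W_j(y)/W_j(x)>0$.

*Claim:* $\max_j|\zeta_j-1|\ge c_2$, where $c_2\in(0,1)$ does not depend on $x$, $y$, $\rho$ or $r$.

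*Proof* In case (a), some coordinate changes by at least $c_0/\sqrt n$, and the $W_j$ are bounded on $S$ uniformly in $\delta\le1$. In case (b), one of $\ell_E$ and $\ell_E+a$, say $w_j$, changes by at least $c_0d_E(x)/2$. Both $w_j$ and $\ell$ vanish on $\operatorname{aff}E$, and $\delta\le|\ell(x)|$. Hence $W_j(x)\le(\|\nabla w_j\|+2\|\nabla\ell\|)\,d_E(x)$. In either case, dividing the change by $W_j(x)$ proves the claim. $\diamond$

Choose $j$ as in the claim, so that $|\sqrt{\zeta_j}-1|\ge c_2/3$. The ratio belonging to the constant function equals $1$. Replacing this ratio and $\zeta_j$ by two copies of $\sqrt{\zeta_j}$ preserves the product and lowers the sum by $(\sqrt{\zeta_j}-1)^2$. For $\Psi=(W_1\cdots W_q)^{1/q}$, the arithmetic–geometric mean inequality therefore gives
$$\frac{\Psi(y)}{\Psi(x)}\le\frac1q\sum_{i=1}^q\zeta_i-\theta,\qquad\theta=\frac{c_2^2}{9q}.$$
Since $\theta$ does not depend on $\rho$, we may assume $\rho^2\ge1-\theta$.

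Take a walk of length $r$ from $x_0\in K_{2r}$. It stays in $K_r$, and at each step every ratio $\zeta_i$ has conditional mean $1$. As the events $\{x_t\in U\}$ decrease, induction gives
$$\delta\,\mathbb P[x_r\in U]\le\mathbb E\big[\Psi(x_r)\mathbf 1_{\{x_r\in U\}}\big]\le(1-\theta)^r\Psi(x_0)\le C\rho^{2r},$$
where $C=2+\max_j\max_Sw_j$. Consequently
$$\ell(x_0)=\mathbb E\ell(x_r)\ge-\rho^r\Big(1+C\max_S|\ell|\Big).$$
This holds on all of $K_{2r}$, and the sets $K_r$ decrease. So $\ell$ is fast. $\square$

**Theorem 4** *For every nondegenerate linear CCP there are $C>0$ and $\rho\in(0,1)$, depending on the instance, such that*
$$d_H(S^r,P)\le C\rho^r\qquad\text{for all }r\ge1.$$
*In particular, in either case of Proposition 2, this holds for almost every $b$ for which $S$ is compact and $X\ne\emptyset$.*

*Proof* The vertices of $P$ belong to $X$, so Lemma 5 applies to them. Induction on dimension, using Lemmas 5 and 6, shows that every affine function exposing a face of $P$ is fast. The polytope $P$ is described by finitely many inequalities $\ell\ge0$ of this kind. By Hoffman's bound, $\max_{K_r}\operatorname{dist}(\cdot,P)$ decays geometrically. Now apply (3). $\square$

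For example, let $\tau=0$ and let scenarios $A^ix\ge b^i$ be sampled independently, with $b^i$ having a conditional density given $A^i$. Then, almost surely, the sampled problem is either infeasible or has geometrically convergent closures.

A variant of [16, Example 2] shows that nothing faster than a geometric rate holds for almost every right-hand side.

**Example 2** Let $S=[0,5]^2$ and $p_i=\epsilon=1/3$. The scenarios are $x_1\ge b_1$, $x_2\ge b_2$ and $x_1+x_2\ge b_3$, where $\|b-(1,1,3)\|_\infty<0.01$. We claim that $(b_1,b_2-s)$ and $(b_1-s,b_2)$ lie in $S^r$ for $0\le s\le3^{-r}/2$.

For the induction step, let $s\le3^{-r-1}/2$ and consider the first point, the second being symmetric. It satisfies scenario 1, so only $\mathbf g=\{2,3\}$ needs checking. The point lies on the segment between $(b_3,0)\in X\cap\mathcal X^3$ and $(b_1-s',b_2)\in S^r\cap\mathcal X^2$, where
$$s'=\frac{s(b_3-b_1)}{b_2-s}\le3s.$$
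This proves the claim. Since $x_1+x_2\ge b_1+b_2$ on $X$, we get $d_H(S^r,P)\ge3^{-r}/(2\sqrt2)$ on an open set of right-hand sides. $\diamond$

## 6 Conclusion

The limit theorem of [16] holds with an explicit rate, under no further assumptions. For normalized data and $2\le k\le N-2$, that rate is optimal up to an absolute factor. Linear problems converge at rate $1/r$ in the worst case and geometrically for almost every right-hand side. Pure integer problems have quantile rank bounded in terms of dimension and diameter alone.

Some questions remain open. Theorem 2 does not cover $k=1$. Theorem 4 gives no estimate of $\rho$ in terms of the data, and nondegeneracy is only shown to be sufficient. We also do not know whether every linear CCP converges either at least geometrically or at the exact order $1/r$.
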